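\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qedb}{\hspace*{\fill}~$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ks}{k^{\#}}

\begin{document}

\title{Rate and power loss under the $k$-wise distributed source coding constraint for finely quantized Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many sources a terminal must handle at a time to stay close to the Slepian-Wolf limit for every placement of $n$ sensors. The sensors observe a Gaussian field of Mat\'ern type on $\R^d$ with non-integer smoothness $\nu$, and losses are measured in the limit of fine quantization. For noiseless channels, $k$-wise decoding loses a bounded number of bits per sensor if and only if $k$ is at least the finiteness number of Whitney's extension problem for the H\"older class $C^\nu$. Thus pairs suffice when $\nu<1$, while for $1<\nu<2$ the threshold is exactly $3\cdot 2^{d-1}$, which is six in the plane. For orthogonal noisy channels, with time sharing and no peak power constraint, the worst-case ratio of sum powers is infinite below the same threshold. For $k$ between the threshold and $n$, it is bounded if $\nu<1$ or $d=1$, and has exact order $\sqrt{n/k}$ otherwise.
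\end{abstract}

\section{Introduction}
\label{sec:intro}
Sensors that sample a physical field produce correlated data. By the Slepian-Wolf (SW) theorem \cite{sw}, they can exploit all of this correlation without talking to one another, provided that the terminal decodes their messages jointly. Codes for many sources are much harder to build than codes for two. This led Roumy and Gesbert \cite{rg} to decode the sources in disjoint pairs. Li and Ramamoorthy \cite{lr} also allowed a recovered source to serve as side information for another one, and solved the resulting allocation problem in two cases.
\begin{itemize}
\item[i)] {\it Noiseless channels.} The least sum rate is given by a minimum weight arborescence.
\item[ii)] {\it Orthogonal noisy channels.} The least sum power is given by a minimum weight strict matching forest.
\end{itemize}
They simulated a planar Gaussian field with exponential covariance, and found both optima to be close to those of unrestricted joint decoding. It is natural to ask whether this is a property of the field. That is, does pairwise decoding stay close to the SW limit wherever the sensors are placed? If it does not, how many sources must be handled at a time?

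A simple example shows that smoothness matters. Put three sensors on a line at a small spacing $h$, in a differentiable field. A prediction from one neighbor has an error of order $h$, whereas a linear prediction from two neighbors has an error $o(h)$. The loss of pairwise decoding therefore grows without bound as $h\to0$. For a planar field with just one derivative, one might guess that four sources at a time are enough, since three helpers determine a tangent plane. The correct number turns out to be six.

In this paper we answer the question for Gaussian fields of Mat\'ern type with non-integer smoothness $\nu$, in the limit of fine quantization. The answer is the {\it finiteness number} $\ks$ from the theory of smooth interpolation. This is the least $k$ such that the H\"older norm needed to interpolate any finite data set is determined, up to a constant factor, by its subsets of at most $k$ points. With $k<\ks$ the rate loss is unbounded already for $\ks$ sensors. With $k\geq\ks$ it is at most a constant per sensor, for any number of sensors in any position. When time sharing is allowed and there is no peak constraint, the power loss has the same threshold but behaves differently above it. It is a bounded factor if $\nu<1$ or the sensors live on a line. In all other cases its worst-case order is $\sqrt{n/k}$, so that a bounded factor requires $k$ to be proportional to $n$. The field simulated in \cite{lr} has $\nu=1/2$, and is on the good side of both results with $k=2$.

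Section \ref{sec:form} gives the model, the related work and the two interpolation theorems that we use. Sections \ref{sec:noiseless} and \ref{sec:noisy} treat rate and power. Section \ref{sec:examples} works out explicit placements, and Section \ref{sec:conclusion} lists what remains open.

\section{Problem formulation and overview of related work}
\label{sec:form}
Let $X$ be a centered stationary Gaussian field on $\R^d$ with covariance $K(x)=\int e^{i\xi\cdot x}\rho(\xi)\,d\xi$. We say that it is of {\it Mat\'ern type with smoothness $\nu>0$} if
\begin{equation}\label{eq:spec}
c(1+|\xi|^2)^{-s}\leq\rho(\xi)\leq C(1+|\xi|^2)^{-s},\qquad s=\nu+d/2.
\end{equation}
For example, $e^{-\kappa|x|}$ has $\nu=1/2$ and $(1+\kappa|x|)e^{-\kappa|x|}$ has $\nu=3/2$. Unless stated otherwise, we assume \eqref{eq:spec} with $\nu=m+\alpha$, where $m\geq0$ is an integer and $0<\alpha<1$. The letters $c$ and $C$ denote positive constants that depend only on $\nu$, $d$ and the constants in \eqref{eq:spec}. Logarithms are to base two.

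A {\it placement} is a finite set $E\subset\R^d$, and we write $n=|E|$. The sensor at $x$ observes $X(x)$, and the field is drawn independently at successive times. For $S\subseteq E$, let $K_S$ be the covariance matrix of $X_S=(X(x))_{x\in S}$, which is positive definite. Let $\sigma(x|S)$ be the conditional standard deviation of $X(x)$ given $X_S$.

After uniform quantization with step $\Delta\to0$, the entropy of $X_S$ is $\frac12\log\det K_S+|S|\log(\sqrt{2\pi e}/\Delta)+o(1)$. The second term adds the same amount to every rate. We subtract it and work with
\[
H(X_S)=\tfrac12\log\det K_S,\qquad H(X(x)|X_S)=\log\sigma(x|S).
\]

\begin{definition}\label{def:kwise} {\it $k$-wise property of a rate assignment.}
A rate assignment $(R_x)_{x\in E}$ is $k$-wise valid if $E$ can be partitioned into groups $B_1,B_2,\dots$, with helper sets $T_j\subseteq B_1\cup\dots\cup B_{j-1}$, such that $|B_j|+|T_j|\leq k$ and
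\[
\sum_{x\in S}R_x\geq H\big(X_S\,\big|\,X_{(B_j\setminus S)\cup T_j}\big)\quad\text{for all $j$ and all } S\subseteq B_j.
\]
\end{definition}
For $k=2$ this is equivalent to the generalized pairwise property of \cite{lr}. For $k\geq n$ it describes the full SW region. Let $\mathcal R_k$ be the convex hull of the $k$-wise valid assignments, i.e., the rates available with time sharing.

A {\it $k$-schedule} is an ordering $x_1,\dots,x_n$ of $E$ with helper sets $T_j\subseteq\{x_1,\dots,x_{j-1}\}$ of size at most $k-1$. Its rates are $R_{x_j}=\log\sigma(x_j|T_j)$. The constraints on each group $B_j$ define a contra-polymatroid, whose points are the vectors that dominate a convex combination of its chain-rule corners \cite{edmonds}. Hence $\mathcal R_k$ consists of the vectors that dominate a convex combination of rates of $k$-schedules. We measure the cost of the constraint as follows.
\begin{itemize}
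\item[i)] {\it Noiseless channels.} The rate loss is the least valid sum rate minus the joint entropy. By the chain rule it equals
\begin{equation}\label{eq:loss}
L_k(E)=\min_{k\text{-schedules}}\ \sum_{j=1}^n\log\frac{\sigma(x_j|T_j)}{\sigma(x_j|x_1,\dots,x_{j-1})}.
\end{equation}
Every term is nonnegative, and time sharing plays no role.
\item[ii)] {\it Orthogonal noisy channels.} As in \cite{lr}, rate $R$ on a channel of gain $\gamma$ costs power $(2^R-1)/\gamma$. As $\Delta\to0$ the term $-1$ becomes negligible, and the common offset of the rates cancels in a ratio. With no peak constraint, the power loss for the worst positive gains is thus
\[
\Pi_k(E)=\sup_{\gamma}\ \frac{\min_{R\in\mathcal R_k}\sum_x2^{R_x}/\gamma_x}{\min_{R\in\mathcal R_n}\sum_x2^{R_x}/\gamma_x}\ \geq 1.
\]
\end{itemize}
Let $L_k(n)$ and $\Pi_k(n)$ be the suprema over all placements of $n$ sensors. Note that the limit $\Delta\to0$ is taken before the supremum.

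We now review related work. The optimal $2$-schedule is the Chow-Liu tree \cite{cl}. For general $k$, the sum in \eqref{eq:loss} is the Kullback-Leibler error of Vecchia's approximation \cite{vecchia} to the law of $X_E$. Sch\"afer, Katzfuss and Owhadi \cite{sko} make this error small using polylogarithmically many helpers, for Green's functions of elliptic operators and homogeneously spread sites; see also \cite{ksgk}. Szab\'o and Zhu \cite{sz} study helper sets of fixed size on which polynomial interpolation is well conditioned. Our placements satisfy no such condition, and we look for the exact least number of helpers. Stein \cite{stein} showed that prediction from nearby sites is sensitive to their geometry when the field is differentiable. For $\nu<1$ the estimate we need is the classical local nondeterminism property \cite{pitt}. The main content of this paper is the range $\nu>1$, $d\geq2$, where no pointwise estimate of that kind holds.

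Let $C^\nu$ be the space of functions on $\R^d$ with finite norm
\[
\|F\|_{C^\nu}=\max_{|\beta|\leq m}\sup_x|\partial^\beta F(x)|+\max_{|\beta|=m}\sup_{x\neq y}\frac{|\partial^\beta F(x)-\partial^\beta F(y)|}{|x-y|^\alpha}.
\]
For data $f$ on a finite set $S$, let $\|f\|_{C^\nu(S)}=\inf\{\|F\|_{C^\nu}:F=f\text{ on }S\}$.

\begin{definition}\label{def:fin} {\it Finiteness number.}
The number $\ks=\ks(\nu,d)$ is the least $k$ for which there is a constant $C$ such that, for every finite $E\subset\R^d$ and every $f\in\R^E$,
\begin{equation}\label{eq:fin}
\|f\|_{C^\nu(E)}\leq C\max_{S\subseteq E,\,|S|\leq k}\|f\|_{C^\nu(S)}.
\end{equation}
\end{definition}
We use the following published results.
\begin{itemize}
\item[(A)] {\it Finiteness principle.} The number $\ks$ is finite (Fefferman \cite{f05}), and is at most $2^{\binom{m+d}{d}}$ \cite{bm,s08}. It equals $2$ if $m=0$ \cite{mcshane}, and $m+2$ if $d=1$ \cite{whitney,merrien}. It equals $3\cdot2^{d-1}$ if $m=1$ (Shvartsman; see \cite{bs}).
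\item[(B)] {\it Extension with bounded depth} (Fefferman \cite{f09}, Luli \cite{luli}; see also \cite[Sec.~1]{fil}). There is an integer $D=D(\nu,d)$ with the following property. For every finite $E$ there are functions $u_y\in C^\nu$, $y\in E$, at most $D$ of which are nonzero at any one point of $\R^d$, such that for every $f\in\R^E$ the function $Uf=\sum_yf(y)u_y$ agrees with $f$ on $E$ and satisfies $\|Uf\|_{C^\nu}\leq C\|f\|_{C^\nu(E)}$.
\end{itemize}

\section{Noiseless case}
\label{sec:noiseless}
For $\lambda\in\R^E$ write $\lambda(f)=\sum_x\lambda_xf(x)$, and let $\|\lambda\|=(\lambda^TK_E\lambda)^{1/2}$ be the standard deviation of $\lambda(X)$. We call $\lambda$ {\it $b$-sparse} if it has at most $b$ nonzero entries. The dual norm is
\[
|f|_E=(f^TK_E^{-1}f)^{1/2}=\max\{\lambda(f):\lambda\in\R^E,\ \|\lambda\|\leq1\}.
\]
A function with a larger domain is first restricted to $E$. If $\one_x$ is the indicator of a point $x\notin T$, then
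\begin{equation}\label{eq:sigma}
\sigma(x|T)=\min\{\|\lambda\|:\lambda\in\R^{T\cup\{x\}},\ \lambda_x=1\}=1/|\one_x|_{T\cup\{x\}}.
\end{equation}
Let $\|G\|_{H^s}^2=\int|\hat G(\xi)|^2(1+|\xi|^2)^s\,d\xi$. We have $\|\lambda\|^2=\int|\sum_x\lambda_xe^{i\xi\cdot x}|^2\rho(\xi)\,d\xi$. Fourier inversion, the Cauchy-Schwarz inequality and \eqref{eq:spec} therefore give $|\lambda(G)|\leq C\|\lambda\|\,\|G\|_{H^s}$, i.e.,
\begin{equation}\label{eq:sob}
|G|_E\leq C\|G\|_{H^s}.
\end{equation}
We fix a smooth cutoff $\phi:\R^d\to[0,1]$ with $\phi(t)=1$ for $|t|\leq1$ and $\phi(t)=0$ for $|t|\geq2$.

The first lemma bounds $|F|_E$ by only $O(n)$ local quantities, however many length scales the placement contains.

\begin{lemma}\label{lem:jets}
For every placement $E$ of $n$ points there are linear functionals $\tau_1,\dots,\tau_J$ on $C^\nu$, with $J\leq Cn$, such that
\[
|\tau_l(F)|\leq C\|F\|_{C^\nu}\quad\text{and}\quad|F|_E^2\leq\sum_{l=1}^J\tau_l(F)^2\qquad\text{for all }F\in C^\nu.
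\]
Each $\tau_l$ is a linear combination of derivatives of order at most $m$, taken at no more than two points.
\end{lemma}
\emph{Proof.} See the Appendix.

\begin{lemma}\label{lem:compare}
For every placement $E$ of $n$ points and every $f\in\R^E$,
\begin{equation}\label{eq:compare}
c\|f\|_{C^\nu(E)}\leq|f|_E\leq C\sqrt n\,\|f\|_{C^\nu(E)}.
\end{equation}
\end{lemma}
\emph{Proof.} The upper bound follows from Lemma \ref{lem:jets}. For the lower bound, put $\lambda=K_E^{-1}f$ and $F=\sum_x\lambda_xK(\cdot-x)$. Then $F=f$ on $E$, and \eqref{eq:spec} gives $\|F\|_{H^s}\leq C\|\lambda\|=C|f|_E$. Since $\nu$ is not an integer, the Sobolev embedding theorem gives $\|F\|_{C^\nu}\leq C\|F\|_{H^s}$. \qedb

We record two consequences. The dual of the lower bound in \eqref{eq:compare} is
\begin{equation}\label{eq:taylor}
\|\lambda\|\leq C\sup\{\lambda(F):\|F\|_{C^\nu}\leq1\}.
\end{equation}
Combining \eqref{eq:compare} with \eqref{eq:fin} gives a constant $C_1\geq1$ such that
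\begin{equation}\label{eq:gfin}
|f|_E\leq C_1\sqrt{|E|}\max_{S\subseteq E,\,|S|\leq\ks}|f|_S.
\end{equation}
Applying \eqref{eq:gfin} with $f=\one_{x_j}$ to each term of \eqref{eq:loss} would give a loss of $O(n\log n)$. Section \ref{sec:noisy} shows that a single term can really be as large as $\frac12\log n-C$. To obtain $O(n)$ we therefore work with determinants, and construct the decoding order last.

\begin{definition}
A vector $\lambda\in\R^E$ is {\it admissible} if it is $\ks$-sparse and $\|\lambda\|\leq1$. Let $V(E)>0$ be the largest value of $|\det A|$ over the $n\times n$ matrices $A$ with admissible rows.
\end{definition}

\begin{lemma}\label{lem:row}
Let $A$ be a square matrix with rows in $\R^E$. Suppose that one row $\lambda$ is $b$-sparse and has $\|\lambda\|\leq a$. Then $\lambda$ can be replaced by an admissible row so that the new matrix $A'$ satisfies $|\det A|\leq C_1a\sqrt b\,|\det A'|$.
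\end{lemma}
\emph{Proof.} We may assume $\lambda\neq0$. Expansion along this row gives $\det A=\lambda(f)$, where the vector $f$ of cofactors does not depend on $\lambda$. Apply \eqref{eq:gfin} on the support $S$ of $\lambda$. We obtain $S'\subseteq S$ with $|S'|\leq\ks$ and
\[
|\lambda(f)|\leq a|f|_S\leq C_1a\sqrt b\,|f|_{S'}.
\]
Now $|f|_{S'}=\mu(f)$ for some $\mu\in\R^{S'}$ with $\|\mu\|\leq1$. Take $\mu$ as the new row. \qedb

\begin{lemma}\label{lem:volume}
Every placement $E$ of $n$ points satisfies $V(E)\geq C^{-n}(\det K_E)^{-1/2}$.
\end{lemma}
\emph{Proof.} Take the functions $u_y$ from (B). At any point $z$, at most $D$ of them have a nonzero Taylor polynomial of order $m$. Indeed, suppose that $D+1$ of them do. Choose a vector $v$ at which the lowest-order nonzero homogeneous parts of these polynomials are all nonzero. Then all $D+1$ functions are nonzero at $z+tv$ for small $t>0$, which contradicts (B).

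Define $\lambda_l\in\R^E$ by $\lambda_l(f)=\tau_l(Uf)$, with $\tau_l$ from Lemma \ref{lem:jets}. By the previous paragraph, $\lambda_l$ is $2D$-sparse. Moreover $|\lambda_l(f)|\leq C\|f\|_{C^\nu(E)}\leq C|f|_E$, so $\|\lambda_l\|\leq C$. Lemma \ref{lem:jets} with $F=Uf$ gives $f^TK_E^{-1}f\leq\sum_l\lambda_l(f)^2$ for all $f$. By the Cauchy-Binet formula,
\[
\det K_E^{-1}\leq\det\Big(\sum_{l=1}^J\lambda_l\lambda_l^T\Big)=\sum_{|I|=n}\big(\det(\lambda_l)_{l\in I}\big)^2.
\]
The last sum has at most $2^J\leq C^n$ terms. Hence some $n$ of the $\lambda_l$ form a matrix whose determinant has absolute value at least $C^{-n}(\det K_E)^{-1/2}$. Apply Lemma \ref{lem:row} to each of its rows in turn. \qedb

A matrix with admissible rows need not be triangular in any order, so it does not yet describe a decoder. The next lemma performs one step of Gaussian elimination, and uses the finiteness principle to remove the fill-in.

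\begin{lemma}\label{lem:elim}
If $n\geq2$, there are $x\in E$ and $T\subseteq E\setminus\{x\}$ with $|T|\leq\ks-1$ such that
\[
\sigma(x|T)\,V(E)\leq C\,V(E\setminus\{x\}).
\]
\end{lemma}
\emph{Proof.} Let $A$ attain $V(E)$. It has at most $\ks n$ nonzero entries, so some column $x$ has at most $\ks$ of them. This column is not zero, because $\det A\neq0$. Let $\mu$ be a row for which $|\mu_x|$ is largest, and let $T$ be its support with $x$ removed. By \eqref{eq:sigma}, $|\mu_x|\sigma(x|T)\leq\|\mu\|\leq1$.

Clear the rest of column $x$ by subtracting multiples of $\mu$. At most $\ks-1$ rows change, and the multipliers have absolute value at most one. Each changed row is thus $2\ks$-sparse and has norm at most two. Delete row $\mu$ and column $x$ to obtain a matrix $A'$ with $V(E)=|\mu_x|\,|\det A'|$. Applying Lemma \ref{lem:row} on $E\setminus\{x\}$ to the changed rows gives
\[
|\det A'|\leq\big(2C_1\sqrt{2\ks}\big)^{\ks-1}\,V(E\setminus\{x\}),
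\]
which proves the lemma. \qedb

We can now state the main result.

\begin{theorem}\label{thm:rate}
Consider a field of Mat\'ern type on $\R^d$ with non-integer smoothness $\nu$.
\begin{itemize}
\item[a)] If $k\geq\ks$, then $L_k(n)\leq Cn$ for all $n$.
\item[b)] If $k<\ks$, then $L_k(n)=\infty$ for all $n\geq\ks$.
\end{itemize}
\end{theorem}
\emph{Proof.} a) Let $x_n$ and $T_n$ be given by Lemma \ref{lem:elim}. Repeat on $E\setminus\{x_n\}$ to get $x_{n-1}$ and $T_{n-1}$, and so on. For the last remaining point, take $T_1=\emptyset$ and note that $V(\{x_1\})=1/\sigma(x_1|\emptyset)$. This is a $\ks$-schedule, and by Lemma \ref{lem:volume},
\[
\prod_{j=1}^n\sigma(x_j|T_j)\leq\frac{C^n}{V(E)}\leq C^{2n}(\det K_E)^{1/2}.
\]
Taking logarithms proves the claim.

b) First, move two placements $E_1$ and $E_2$ far apart. By the Riemann-Lebesgue lemma, the covariance matrix of their union tends to a block diagonal one, for which helpers from the other block are useless. The loss \eqref{eq:loss} is continuous in the covariance matrix, so it tends to $L_k(E_1)+L_k(E_2)$. Thus $L_k(n)$ is superadditive in $n$, and in particular nondecreasing.

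Suppose that $\Lambda=L_k(n)$ is finite for some $n\geq\ks$. Then $L_k(E)\leq\Lambda$ whenever $|E|\leq\ks$. Take an optimal $k$-schedule of such a set $E$. Let $\mu_j(X)$ be the error of the best prediction of $X(x_j)$ from $X_{T_j}$, normalized to unit variance, and let $A$ have rows $\mu_j$. This matrix is triangular, with diagonal entries $1/\sigma(x_j|T_j)$. Therefore $\Gamma=AK_EA^T$ has unit diagonal and determinant $2^{-2L_k(E)}\geq2^{-2\Lambda}$. Its eigenvalues are at most $\ks$, so the least one is at least $\delta=2^{-2\Lambda}(\ks)^{-\ks}$. As each $\mu_j$ is $k$-sparse with norm one,
\[
|f|_E^2=(Af)^T\Gamma^{-1}(Af)\leq\delta^{-1}\sum_j\mu_j(f)^2\leq\delta^{-1}\ks\max_{S\subseteq E,\,|S|\leq k}|f|_S^2.
\]
By Lemma \ref{lem:compare}, inequality \eqref{eq:fin} holds with this $k$, and with a uniform constant, on all sets of at most $\ks$ points. Combining this with \eqref{eq:fin} for $\ks$ extends it to all finite sets. Hence $k\geq\ks$ by Definition \ref{def:fin}. \qedb

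Superadditivity also shows that the order $n$ in part a) cannot be lowered, unless $k$-wise decoding is lossless for every placement.

\section{Noisy case}
\label{sec:noisy}
For the sum rate it was enough to approach one well-chosen corner of the SW region. With noisy channels, the gains and the geometry decide which part of the region matters. We therefore bound the loss of each sensor in an arbitrary order.

\begin{lemma}\label{lem:point}
Let $\ks\leq k\leq n$, and let $S$ be a set of fewer than $n$ points with $x\notin S$. Put $\sigma_k=\min\{\sigma(x|T):T\subseteq S,\ |T|\leq k-1\}$. Then
\[
\sigma_k\leq C\sqrt{n/k}\ \sigma(x|S).
\]
If $\nu<1$ or $d=1$, then $\sigma_k\leq C\sigma(x|S)$.
\end{lemma}
\emph{Proof.} For the first bound we use Maurey's sampling argument \cite{pisier}. By \eqref{eq:sigma} there is $\lambda\in\R^{S\cup\{x\}}$ with $\|\lambda\|=1$ and $\lambda_x=1/\sigma(x|S)$. Inequality \eqref{eq:gfin} compares the support function of the unit ball with that of the set of admissible vectors. It shows that $\lambda$ lies in $C_1\sqrt n$ times the convex hull of that set. Thus $\lambda=\mathbb E\,Y$ for a random $\ks$-sparse vector $Y$ with $\|Y\|\leq C_1\sqrt n$.

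Let $\bar Y$ be the average of $p=\lfloor k/\ks\rfloor$ independent copies of $Y$. It is $k$-sparse, so $\sigma_k|\bar Y_x|\leq\|\bar Y\|$ by \eqref{eq:sigma}. Consequently
\[
\frac{\sigma_k}{\sigma(x|S)}=\sigma_k\,\mathbb E\,\bar Y_x\leq\big(\mathbb E\|\bar Y\|^2\big)^{1/2}\leq\Big(1+\frac{C_1^2n}{p}\Big)^{1/2}\leq C\sqrt{n/k}.
\]

Now let $m=0$ or $d=1$, so that $\ks=m+2$. List the points $y_1,y_2,\dots$ of $S$ by their distances $r_1\leq r_2\leq\cdots$ from $x$. There are two cases.
\begin{itemize}
\item {\it Case 1.} If $|S|>m$ and $r_{m+1}\leq1$, put $q=m$, $r=r_{m+1}$ and $T=\{y_1,\dots,y_{m+1}\}$.
\item {\it Case 2.} Otherwise, put $r=1$ and let $T=\{y_1,\dots,y_q\}$ consist of the $q\leq m$ points of $S$ within distance one of $x$.
\end{itemize}
Let $w=r_1\cdots r_q$ and
\[
G(t)=\phi\big(2(t-x)/r\big)\prod_{j\leq q}\frac{t-y_j}{x-y_j}.
\]
When $m=0$ both products are empty, so this makes sense in every dimension. The function $G$ equals $\one_x$ on $S\cup\{x\}$ and is supported in a ball of radius $r$. Its derivatives satisfy $|\partial^\beta G|\leq C_\beta r^{q-|\beta|}/w$. Rescaling gives $\|G\|_{H^s}\leq Cr^{q-\nu}/w$. By \eqref{eq:sigma} and \eqref{eq:sob}, $\sigma(x|S)\geq cwr^\alpha$ in both cases.

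Let $\lambda(F)$ be $F(x)$ minus the value at $x$ of the Lagrange interpolant of $F$ on $T$. The interpolant is constant if $|T|=1$ and zero if $T$ is empty. In terms of divided differences, $|\lambda(F)|$ equals
\[
w\,\big|F[y_1,\dots,y_m,x]-F[y_1,\dots,y_{m+1}]\big|\quad\text{or}\quad w\,\big|F[y_1,\dots,y_q,x]\big|
\]
in Cases 1 and 2 respectively. By the mean value theorem for divided differences, both are at most $Cwr^\alpha\|F\|_{C^\nu}$. Hence $\sigma(x|T)\leq Cwr^\alpha$ by \eqref{eq:taylor}. \qedb

The first bound cannot be improved when $\nu>1$ and $d\geq2$. Sensors along a rapidly oscillating curve give many weak measurements of the derivative across the curve, and these are useful only when averaged. A similar effect, on a different curve, was used by Fefferman, Israel and Luli \cite{fil} to rule out Sobolev extension operators of bounded depth.

\begin{lemma}\label{lem:zigzag}
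Let $\nu>1$, $d\geq2$ and $M=n-m-3\geq1$. Put $\eta=\frac12M^{-1/(2\alpha)}$ and let $0<h\leq\eta/n$. With $e_1,e_2$ the first two coordinate vectors, define
\[
z_j=jh\,e_1+(-1)^jh^\nu e_2,\qquad S=\{z_0,\dots,z_{n-2}\},\qquad x=z_0+\eta e_2.
\]
Then $\sigma(x|S)\leq C\eta/\sqrt n$, while $\sigma(x|T)\geq c\eta/\sqrt k$ for every $T\subseteq S$ with $|T|\leq k-1$.
\end{lemma}
\emph{Proof.} All the points lie in the unit ball. The function $F(t)=\phi(t)\big(t_2-h^\nu\cos(\pi t_1/h)\big)$ has $\|F\|_{C^\nu}\leq C$, vanishes on $S$, and equals $\eta$ at $x$. Lemma \ref{lem:compare} gives $|\one_x|_{T\cup\{x\}}\leq C\sqrt k/\eta$, which is the second claim.

For the first claim, define nonnegative weights $a_j$ with sum one by
\[
\sum_{j=0}^{n-2}a_jt^j=\Big(\frac{1+t}2\Big)^{m+2}b(t),\qquad b(t)=\frac1M\sum_{l=0}^{M-1}t^l.
\]
Let $W=\sum_j(-1)^ja_jX(jhe_1)$. The integral of $\rho$ over $\xi_2,\dots,\xi_d$ is at most $C|\xi_1|^{-2\nu-1}$. Substituting $u=h\xi_1$, we get
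\[
\mathrm{Var}\,W\leq Ch^{2\nu}\int_\R|b(-e^{iu})|^2\,\frac{|\sin(u/2)|^{2m+4}}{|u|^{2\nu+1}}\,du\leq\frac{Ch^{2\nu}}M.
\]
The last step holds because the $2\pi$-periodization of the fraction is bounded, and $|b(-e^{iu})|^2$ has integral $2\pi/M$ over a period.

Next, consider the functional
\[
\mu(F)=F(x)-F(z_0)-\eta h^{-\nu}\sum_j(-1)^ja_j\big(F(z_j)-F(jhe_1)\big).
\]
By the mean value theorem, $\mu(F)=\eta\big(\partial_2F(\zeta)-\sum_ja_j\partial_2F(\zeta_j)\big)$ for points $\zeta,\zeta_j$ within $2\eta$ of the origin. Since $m\geq1$, this is at most $C\eta^{1+\alpha}\|F\|_{C^\nu}$ in absolute value. So $\|\mu\|\leq C\eta/\sqrt M$ by \eqref{eq:taylor}. Finally, $\mu(X)-\eta h^{-\nu}W$ is $X(x)$ minus a linear combination of $X_S$, and its standard deviation is at most $C\eta/\sqrt M$. The claim follows because $M\geq n/(m+4)$. \qedb

\begin{theorem}\label{thm:power}
Consider a field of Mat\'ern type on $\R^d$ with non-integer smoothness $\nu$. With time sharing and no peak power constraint, the power loss satisfies the following.
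\begin{itemize}
\item[a)] If $k<\ks\leq n$, then $\Pi_k(n)=\infty$.
\item[b)] If $\ks\leq k\leq n$, and $\nu<1$ or $d=1$, then $\Pi_k(n)\leq C$.
\item[c)] If $\ks\leq k\leq n$, $\nu>1$ and $d\geq2$, then $c\sqrt{n/k}\leq\Pi_k(n)\leq C\sqrt{n/k}$. The lower bound holds even with equal channel gains.
\end{itemize}
\end{theorem}
\emph{Proof.} For a), let $R^*$ be a corner of the SW region of $E$ and choose $\gamma_x=2^{R_x^*}$. Then $R^*$ has sum power $n$. Every $R\in\mathcal R_k$ satisfies $\sum_x(R_x-R_x^*)\geq L_k(E)$, so by convexity its sum power is at least $n2^{L_k(E)/n}$. Now apply Theorem \ref{thm:rate}b).

For the upper bounds, let $\theta$ be the factor in Lemma \ref{lem:point}, i.e., $C$ in b) and $C\sqrt{n/k}$ in c). For each corner of the SW region, the lemma gives a $k$-schedule with the same order whose rates exceed those of the corner by at most $\log\theta$ each. Taking convex combinations, we see that adding $\log\theta$ to every coordinate maps $\mathcal R_n$ into $\mathcal R_k$. This multiplies the sum power by $\theta$, whatever the gains.

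For the lower bound in c) we may assume $n\geq m+4$, since $\Pi_k\geq1$. Take the placement of Lemma \ref{lem:zigzag} with unit gains. In every $k$-schedule, and hence at every point of $\mathcal R_k$, sensor $x$ alone uses power at least $c\eta/\sqrt k$.

With unrestricted decoding, share time equally among $n-1$ corners in which $x$ is last and each point of $S$ is first once. Sensor $x$ then uses power at most $C\eta/\sqrt n$. A sensor $z\in S$ has rate at most
\[
\frac1{n-1}\log\sqrt{K(0)}+\frac{n-2}{n-1}\log\max_{z'\in S\setminus\{z\}}\sigma(z|z').
\]
This tends to $-\infty$ as $h\to0$ with $n$ and $\eta$ fixed. The total power of $S$ thus tends to zero, and the bound follows. \qedb

The lower bound in c) also holds for the inverse-square gains of \cite{lr}. It suffices to put the terminal at distance two from the origin, which makes the gains equal up to a constant factor.

\section{Examples}
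\label{sec:examples}
Table \ref{tab} combines Theorems \ref{thm:rate} and \ref{thm:power} with the values of $\ks$ in (A). Its first row contains the model of \cite{lr}. For that model, the arborescence solution is within a constant number of bits per sensor of the joint entropy, for every placement. The constant does not depend on the correlation parameter $\kappa$, because changing $\kappa$ only rescales the placement.

\begin{table}[h]
\centering
\caption{\label{tab}Worst-case losses at fine quantization, for non-integer $\nu$ and $\ks\leq k\leq n$.}
\begin{tabular}{|c|c|c|c|}
\hline
Field & Threshold $\ks$ & Rate loss & Power loss with time sharing\\ \hline
$\nu<1$ & $2$ & $O(n)$ & $\Theta(1)$\\
$d=1$ & $m+2$ & $O(n)$ & $\Theta(1)$\\
$1<\nu<2$, $d\geq2$ & $3\cdot2^{d-1}$ & $O(n)$ & $\Theta(\sqrt{n/k})$\\
$\nu>2$, $d\geq2$ & at most $2^{\binom{m+d}{d}}$ & $O(n)$ & $\Theta(\sqrt{n/k})$\\ \hline
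\end{tabular}
\end{table}

The proof of Theorem \ref{thm:rate}b) is indirect, so we give two explicit bad placements.

{\it Three sensors that defeat pairs.} Here $\nu\geq1$ may be an integer. Take $E=\{-he_1,0,he_1\}$ with $h\to0$. The first and second differences of $X$ at spacing $h$ have variances
\[
v_1(h)=4\int\sin^2(h\xi_1/2)\rho(\xi)\,d\xi,\qquad v_2(h)=16\int\sin^4(h\xi_1/2)\rho(\xi)\,d\xi.
\]
If $\nu>1$, then \eqref{eq:spec} gives $v_1\geq ch^2$ and $v_2=o(h^2)$. If $\nu=1$, it gives $v_1\geq ch^2\log(1/h)$ and $v_2\leq Ch^2$. Given one helper, the last sensor of a schedule has variance at least $\frac12\min\{v_1(h),v_1(2h)\}$. Given both other sensors, it has variance at most $v_2(h)$. Hence $L_2(E)\to\infty$. Together with Theorem \ref{thm:rate}, this shows that among all $\nu>0$, pairwise decoding has bounded rate loss per sensor exactly when $\nu<1$.

{\it Six sensors that defeat groups of five.} This example is in the spirit of Shvartsman's proof that $3\cdot2^{d-1}$ is sharp; see \cite{bs}. Let $d=2$, $\nu=1+\alpha$ and $0<r\leq1/10$. Let $E$ consist of the two flat triangles
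\[
\{(a-r^2,0),\ (a,r^{2+\alpha}),\ (a+r^2,0)\},\qquad a\in\{0,r\}.
\]
We claim that
\begin{equation}\label{eq:six}
L_5(E)\geq\alpha\log(1/r)-C.
\end{equation}
If $\|F\|_{C^\nu}\leq1$, Taylor's theorem gives
\[
F(a,r^{2+\alpha})-\tfrac12F(a-r^2,0)-\tfrac12F(a+r^2,0)=r^{2+\alpha}\partial_2F(a,0)+O(r^{2+2\alpha}).
\]
The two values of $\partial_2F(a,0)$ differ by at most $r^\alpha$. By \eqref{eq:taylor}, the difference of the two left-hand sides is a functional of norm at most $Cr^{2+2\alpha}$. Its six coefficients all have absolute value at least $1/2$. Thus $\sigma(x|E\setminus\{x\})\leq Cr^{2+2\alpha}$ for every $x\in E$.

On the other hand, any five of the sensors form a set $S$ made of a full triangle, at $a$ say, and two points of the other triangle, at $a'$. Let $|f|\leq r^{2+\alpha}$ on $S$. The affine function $P(t)=p_0+p_1(t_1-a)+p_2t_2$ that matches $f$ on the full triangle has $|p_0|\leq r^{2+\alpha}$, $|p_1|\leq r^\alpha$ and $|p_2|\leq2$. At the other two points, the values of $f-P$ are $O(r^{1+\alpha})$ and differ by $O(r^{2+\alpha})$, while the first coordinates differ by at least $r^2$. These two values are therefore matched by an affine function $Q(t_1)$ with slope $O(r^\alpha)$, which is $O(r^{1+\alpha})$ for $|t_1-a'|\leq r$. Now
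\[
F(t)=\phi(t)P(t)+\phi\big(4(t-a'e_1)/r\big)Q(t_1)
\]
equals $f$ on $S$. The second summand has first derivatives $O(r^\alpha)$ and second derivatives $O(r^{\alpha-1})$, so $\|F\|_{C^\nu}\leq C$. Taking $f=r^{2+\alpha}\one_x$ and using \eqref{eq:sigma} and \eqref{eq:compare}, we get $\sigma(x|T)\geq cr^{2+\alpha}$ whenever $|T|\leq4$. The last term of \eqref{eq:loss} now gives \eqref{eq:six}.

\section{Conclusion}
\label{sec:conclusion}
Pairwise decoding was observed in \cite{lr} to be nearly optimal for one Gaussian field. For finely quantized fields of Mat\'ern type with non-integer smoothness, we showed that the least group size with a bounded rate loss per sensor is the finiteness number of the corresponding H\"older class. We also found the order of the worst-case power loss, with time sharing and no peak constraint, for every group size.

Several questions remain. We have not determined the threshold for integer $\nu$, beyond showing that it exceeds two. Our constants are not explicit, and we have not studied the complexity of finding the schedule in Theorem \ref{thm:rate}. Finally, the bad placements are nearly degenerate and matter only at high resolution. It would be useful to know how the threshold changes at a fixed quantization step, or when the sensors are placed at random.

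\appendix
\begin{center}
PROOF OF LEMMA \ref{lem:jets}
\end{center}
We glue Taylor polynomials together, scale by scale, in the manner of Whitney. The idea that $O(n)$ pairs of points suffice to compare Taylor polynomials is familiar from the work of Fefferman and Klartag \cite{fk}, where it rests on well-separated pair decompositions.

Choose nested sets $N_0\subseteq N_1\subseteq\cdots\subseteq E$, where $N_j$ is maximal among the subsets of $E$ whose mutual distances are at least $2^{-j}$. Every point of $E$ is then within $2^{-j}$ of $N_j$. For $j\geq1$ let
\[
\mathcal P_j=\{(z,z')\in N_{j-1}\times N_j:\ 0<|z-z'|\leq6\cdot2^{-j}\}.
\]
We first count these pairs.

\begin{lemma}\label{lem:count}
$\sum_{j\geq1}|\mathcal P_j|\leq Cn$.
\end{lemma}
\emph{Proof.} Let $p(t)\leq n$ be the least number of parts in a partition of $E$ into sets of diameter at most $t$. Put $h=2^{-j}$. The pairs in $\mathcal P_j$ form a graph on $N_j$, which has bounded degree because $N_j$ is $h$-separated. This graph contains a matching with at least $c|\mathcal P_j|$ edges.

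In an optimal partition for $t=h/2$, distinct points of $N_j$ lie in distinct parts. Merging parts along the matching produces sets of diameter at most $7h$. Therefore
\[
c|\mathcal P_j|\leq p(2^{-j-1})-p(2^{-j+3}).
\]
The sum of the right-hand sides telescopes and is at most $4n$. \qedb

\emph{Proof of Lemma \ref{lem:jets}.} Let $P_z$ be the Taylor polynomial of $F$ of order $m$ at $z$. For $|\beta|\leq m$, we use the functionals
\begin{itemize}
\item $\partial^\beta F(z)$ for $z\in N_0$, at level $0$;
\item $2^{j(\nu-|\beta|)}\,\partial^\beta(P_{z'}-P_z)(z')$ for $(z,z')\in\mathcal P_j$, at level $j\geq1$.
\end{itemize}
By Lemma \ref{lem:count} there are at most $Cn$ of them. By Taylor's theorem each is bounded by $C\|F\|_{C^\nu}$. Let $A_j^2$ be the sum of their squares at level $j$. We will construct $G$ with $G=F$ on $E$ and $\|G\|_{H^s}^2\leq C\sum_jA_j^2$. By \eqref{eq:sob}, this proves the lemma once the functionals are multiplied by a constant.

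{\it Step 1: the interpolant.} Order the points of $N_j$ and put
\[
\theta_{j,z}(t)=\phi\big(2^j(t-z)\big)\prod_{y\in N_j,\ y<z}\Big(1-\phi\big(2^j(t-y)\big)\Big),\qquad z\in N_j.
\]
This function is supported within $2^{1-j}$ of $z$. Near any point only boundedly many factors differ from one, so $|\partial^\beta\theta_{j,z}|\leq C_\beta2^{j|\beta|}$. Also $\sum_z\theta_{j,z}(t)=1-\prod_z(1-\phi(2^j(t-z)))$, which equals one on $E$. Define
\[
g_0=\sum_{z\in N_0}\theta_{0,z}P_z,\qquad g_j=\sum_{(z,z')\in\mathcal P_j}\theta_{j-1,z}\,\theta_{j,z'}\,(P_{z'}-P_z),\qquad G=\sum_{j\geq0}g_j.
\]
The last sum is finite. Pairs in $N_{j-1}\times N_j$ outside $\mathcal P_j$ would contribute zero to $g_j$. Hence, on $E$,
\[
g_j=\sum_{z'\in N_j}\theta_{j,z'}P_{z'}-\sum_{z\in N_{j-1}}\theta_{j-1,z}P_z.
\]
For large $j$ we have $N_j=E$ and $\theta_{j,z}=\one_z$ on $E$. The sum defining $G$ therefore telescopes to $F$ on $E$.

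{\it Step 2: its norm.} Fix an integer $q>s$. Each summand of $g_j$ is supported in a ball of radius $2^{1-j}$. Its derivatives of order $|\beta|\leq q$ are at most $C2^{j(|\beta|-\nu)}$ times the largest absolute value of the functionals attached to that summand. The supports at a given level have bounded overlap. Since $s=\nu+d/2$, it follows that
\[
\|\partial^\beta g_j\|_{L^2}^2\leq C2^{2j(|\beta|-s)}A_j^2,\qquad|\beta|\leq q.
\]
Put $w_j(\xi)=2^{2js}(1+2^{-j}|\xi|)^{2q}$. Plancherel's theorem gives $\int w_j|\hat g_j|^2\leq CA_j^2$. Summing two geometric series, over $2^j<|\xi|$ and over $2^j\geq|\xi|$, gives $\sum_{j\geq0}w_j(\xi)^{-1}\leq C(1+|\xi|^2)^{-s}$. By the Cauchy-Schwarz inequality,
\[
\|G\|_{H^s}^2\leq\int(1+|\xi|^2)^s\Big(\sum_jw_j^{-1}\Big)\Big(\sum_jw_j|\hat g_j|^2\Big)d\xi\leq C\sum_jA_j^2,
\]
as required. \qedb

\end{document}
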